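\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{aremark}[theorem]{Remark}
\newenvironment{remark}{\begin{aremark}\rm}{\end{aremark}}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbf{E}}

\begin{document}

\title{Singular Values of the Jacobian\\
of Deep Neural Networks with Orthogonal Weights:\\
an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the input-output Jacobian of an untrained deep neural network with
Haar orthogonal weights and Gaussian biases. As the width grows, the
distribution of its squared singular values converges with probability 1 to a
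free multiplicative convolution. This was predicted in \cite{PSG} and proved in
\cite{Pa22}; see \cite{CH} for zero biases. Both proofs first remove the
dependence between the factors of the Jacobian and then invoke the asymptotic
freeness of independent random matrices. We give a short self-contained proof
that needs neither step. One integration by parts, carried out on the dependent
matrices themselves, yields both the limit and the convergence with
probability~1.
\end{abstract}

\section{Introduction}

A fully connected neural network of depth $L$ and width $n$ transforms an
\emph{input} $x^0\in\mathbb{R}^n$ into an \emph{output} $x^L\in\mathbb{R}^n$ by
the recurrence
\begin{equation}\label{rec}
y^l=O^lx^{l-1}+b^l,\qquad x^l=\{\varphi(y^l_j)\}_{j=1}^n,\qquad l=1,\dots,L.
\end{equation}
Here the $n\times n$ matrices $O^l$ are the \emph{weights}, the vectors $b^l$
are the \emph{biases}, and $\varphi:\mathbb{R}\to\mathbb{R}$ is the
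\emph{nonlinearity}. Before training, the weights and biases are chosen at
random. The response of the output to a small change of the input is described
by the Jacobian
\begin{equation}\label{jac}
J^L_n=D^LO^L\cdots D^1O^1,\qquad D^l=\diag\{\varphi'(y^l_j)\}_{j=1}^n,
\end{equation}
whose squared singular values are the eigenvalues of
\begin{equation}\label{M}
M^L_n=J^L_n(J^L_n)^T.
\end{equation}
For a real symmetric matrix $A$ with eigenvalues $\lambda_1,\dots,\lambda_n$ we
write $\nu_A=n^{-1}\sum_j\delta_{\lambda_j}$ for its \emph{Normalized Counting
Measure} (NCM). The problem is to find the limit of $\nu_{M^L_n}$ as
$n\to\infty$.

Pennington, Schoenholz and Ganguli \cite{PSG} computed the limit by treating the
factors in (\ref{jac}) as asymptotically free. The classical theorems on
asymptotic freeness \cite{Vo91,CS} do not apply directly, because $D^l$ depends
on $O^l$. For weights with Gaussian or more general i.i.d.\ entries the
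computation was justified in \cite{Pa20,PS,Ya}. For Haar orthogonal weights, our
subject, it was justified by Pastur \cite{Pa22} with Gaussian biases, and by
Collins and Hayase \cite{CH} with zero biases. The latter paper also proves the
joint asymptotic freeness of the weights and the family $(D^1,\dots,D^L)$, which
we do not pursue. (The earlier short argument in \cite{Ha} uses an identity in
law that would make $O^l$ and $D^l$ independent, and so fails in general.)

The proofs in \cite{Pa22} and \cite{CH} have two stages. The first is a
reduction to independent matrices. One changes the bases, extracts a Haar matrix
of size $n-1$ that is independent of $D^l$, and shows that discarding a row and
a column of every factor does not affect the limit. The second stage is an
appeal to the theorem for independent matrices. That theorem has a substantial
proof of its own, either by resolvent equations, variance bounds and the unique
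solvability of a system of functional equations (see \cite{Va} and the
references in \cite{Pa22}), or by the Weingarten calculus \cite{CS}.

We replace both stages by one computation, Lemma \ref{l:parts}. The matrix $D^l$
does not change when $O^l$ is multiplied on the right by a rotation fixing
$x^{l-1}$, so we may integrate by parts along these rotations. The expression
whose vanishing implies freeness is, up to $O(1/n)$, a divergence $S$ with
respect to them. Integrating by parts in $\E\{S^2\}$ gives
$\E\{S^2\}=O(n^{-2})$, which is summable in $n$. Thus we use no factorization of
the Haar measure, no comparison with another ensemble, no Poincar\'e or
concentration inequality, and no limit theorem for random matrices. From free
probability we take only the definition of the limiting measure.

The ingredients have known sources. The invariance under rotations fixing
$x^{l-1}$ is the key observation of \cite{CH} and also underlies \cite{Pa22}.
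Integration by parts on the group (the Schwinger--Dyson equations) is a standard
route to freeness for independent matrices, see \cite{PV} and
\cite[Section 5.4]{AGZ}. Applying it to the square of the error is the simplest
case of the recursive moment estimates of \cite{LS,BES}. Our point is that,
combined, they settle the dependent problem directly in about a page.

Section 2 states the theorem and derives it, by induction on the depth, from two
statements about a single layer. These are proved in Section 3.

\section{Main Result and its Proof.}

We fix $L$ and assume that for every $n\ge2$:

\smallskip
(i) each $O^l$ is distributed according to the Haar probability measure on
$SO(n)$;

\smallskip
(ii) each $b^l$ has i.i.d.\ Gaussian components of mean zero and variance
$\sigma_b^2>0$;

\smallskip
(iii) the input $x^0$, which may be deterministic or random, and
$O^1,b^1,\dots,O^L,b^L$ are independent.

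\smallskip\noindent
These objects are defined for all $n$ on one probability space, with arbitrary
dependence between different $n$. In particular, the space used in \cite{Pa22}
is allowed. We usually omit the index $n$. We write $\|\cdot\|$ for the
Euclidean and operator norms, and $\tr=n^{-1}\Tr$, so that $|\tr A|\le\|A\|$.

Let us recall the definition of the \emph{free multiplicative convolution} of
two compactly supported probability measures $\nu_R,\nu_K$ on $[0,\infty)$, see
\cite{Vo87} and \cite[Lectures 5, 6 and 14]{NS}. Consider real polynomials in
non-commuting variables $u,v$. Call $p(u)$ centered if $\int p\,d\nu_R=0$, and
$p(v)$ centered if $\int p\,d\nu_K=0$. A \emph{centered word} of length $k\ge1$
is a product of $k$ centered polynomials in which the two variables alternate.
Every polynomial $P(u,v)$ is a constant plus a linear combination of centered
words: in a monomial, write each maximal power of $u$ or $v$ as a constant plus
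a centered polynomial, expand, and use induction on the number of such powers.
The joint law $\tau$ of free variables $u,v$ with distributions $\nu_R,\nu_K$ is
the linear functional that equals 1 at 1 and vanishes on centered words, so this
constant is $\tau(P)$. By definition, $\nu_K\boxtimes\nu_R$ is the compactly
supported probability measure on $[0,\infty)$ with moments $\tau((uv)^m)$. Thus
\begin{equation}\label{box}
(uv)^m=\int\lambda^m\,(\nu_K\boxtimes\nu_R)(d\lambda)
+\text{a linear combination of centered words}.
\end{equation}

The following is Theorem 2.1 of \cite{Pa22}.

\begin{theorem}\label{t:main}
Assume (i)--(iii) and that, with probability 1,
\begin{equation}\label{q0}
\lim_{n\to\infty}n^{-1}\|x^0\|^2+\sigma_b^2=q^0
\end{equation}
for a finite constant $q^0$. Let $\varphi$ and $\varphi'$ be bounded and
piecewise continuous. With $\gamma$ a standard Gaussian random variable, put
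\begin{equation}\label{ql}
q^l=\E\{\varphi^2(\gamma\sqrt{q^{l-1}})\}+\sigma_b^2,\qquad l\ge1,
\end{equation}
and let $\nu_{K^l}$ be the law of $(\varphi'(\gamma\sqrt{q^{l-1}}))^2$. Then,
with probability 1, the NCM of the matrix (\ref{M}) converges weakly as
$n\to\infty$ to the non-random measure
\begin{equation}\label{lim}
\nu_{M^L}=\nu_{K^L}\boxtimes\cdots\boxtimes\nu_{K^1}\boxtimes\delta_1 .
\end{equation}
\end{theorem}

\begin{remark}
(i) In the arXiv statement of the theorem in \cite{Pa22}, the recurrence
(\ref{ql}) is printed without the term $\sigma_b^2$. This is a misprint: the
term appears in the proof there and in Remark 3.11 of that paper. It cannot be
dropped. Indeed, for $\varphi=\tanh$ and $L=2$ the mean of (\ref{lim}) is
$g(q^0)g(q^1)$, where $g(q)=\E\{\cosh^{-4}(\gamma\sqrt q)\}$ is strictly
decreasing.

(ii) The conditions $q^0>\sigma_b^2$ and $\varphi'\not\equiv0$ of \cite{Pa22}
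are not needed. If the limit (\ref{q0}) is random and the sequence of inputs is
independent of all weights and biases, then the theorem applies conditionally on
the inputs and gives (\ref{lim}) with this random $q^0$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{t:main}]
Put $M^0_n=\mathbf{1}$ and $\nu_{M^0}=\delta_1$. We show by induction on $l$
that, with probability 1,
\begin{equation}\label{ind}
n^{-1}\|x^l\|^2+\sigma_b^2\to q^l,\qquad \nu_{M^l_n}\to\nu_{M^l}.
\end{equation}
For $l=0$ this is (\ref{q0}). Assume (\ref{ind}) for $l-1$, and note that $O^l$,
$b^l$ and the pair $(x^{l-1},M_n^{l-1})$ are independent.

Apply Lemma \ref{l:lln} to $y^l=O^lx^{l-1}+b^l$. The choice $\chi=\varphi^2$
gives the first relation in (\ref{ind}). The choices $\chi=f\circ(\varphi')^2$,
with $f$ bounded and continuous, show that the NCM of $(D^l)^2$ converges weakly
to $\nu_{K^l}$ with probability 1. Next,
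\[
M^l_n=D^lO^lM^{l-1}_n(O^l)^TD^l,\qquad \|D^l\|\le\Phi,\qquad
\|M^{l-1}_n\|\le\Phi^{2(l-1)},
\]
where $\Phi$ is a positive bound for $|\varphi'|$. Hence Theorem \ref{t:layer},
with $x=x^{l-1}$ and $R=M_n^{l-1}$, gives
$\nu_{M^l_n}\to\nu_{K^l}\boxtimes\nu_{M^{l-1}}=\nu_{M^l}$ with probability 1.
\end{proof}

\section{Auxiliary Results.}

We begin with the effect of one layer on the spectrum. Neither the law of the
bias nor the form of the nonlinearity matters here.

\begin{theorem}\label{t:layer}
For every $n\ge2$ let $M=DORO^TD$, where:

\smallskip
(a) $O$ is Haar distributed on $SO(n)$ and independent of a triple $(x,b,R)$,
which consists of two vectors in $\mathbb{R}^n$ and a real positive semidefinite
$n\times n$ matrix;

\smallskip
(b) $D$ is a real symmetric $n\times n$ matrix which is a Borel function of
$(Ox,b)$;

\smallskip
(c) $\|R\|$ and $\|D\|$ are bounded by a non-random constant independent of $n$,
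and the NCM's of $R$ and $D^2$ converge weakly with probability 1 to non-random
measures, denoted $\nu_R$ and $\nu_K$.

\smallskip\noindent
Then the NCM of $M$ converges weakly with probability 1 to
$\nu_K\boxtimes\nu_R$.
\end{theorem}

\begin{proof}
Put
\begin{equation}\label{B}
B=O^TD^2O .
\end{equation}
Then $B$ has the same NCM as $D^2$, and $\tr M^m=\tr(RB)^m$. All spectra lie in
a fixed compact interval, so weak convergence is equivalent to convergence of
moments. By (\ref{box}), it suffices to show that
\begin{equation}\label{free}
\tr(C_1\cdots C_k)\to0\quad\text{with probability 1}
\end{equation}
whenever $C_1\cdots C_k$ is a centered word evaluated at $u=R$, $v=B$. We use
induction on $k$. The case $k=1$ follows from (c).

If $k\ge3$ is odd, then $C_k$ and $C_1$ are polynomials in the same matrix.
Hence $C_kC_1=C_0+a\mathbf{1}$ with $C_0$ centered and $a$ constant, and
\[
\tr(C_1\cdots C_k)=\tr(C_0C_2\cdots C_{k-1})+a\tr(C_2\cdots C_{k-1}).
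\]
Both words on the right are centered and shorter, so (\ref{free}) follows.

If $k$ is even, we may assume after a cyclic shift that $C_1$ is a polynomial in
$R$. In the sum (\ref{loop}) of Lemma \ref{l:parts} below, the terms with $s<k$
tend to zero by the induction hypothesis. The remaining term is
$\tr(C_1\cdots C_k)$.
\end{proof}

\begin{remark}
For $x=0$ and $D=\diag\{b_j\}_{j=1}^n$ the theorem describes the classical model
in which $D$ and $R$ are independent of $O$. Thus the operation $\boxtimes$ of
(\ref{box}) is the one that \cite{Pa22} introduces through this model, and the
dependence of $D$ on $Ox$ has no effect on the limit.
\end{remark}

The next lemma is the main step.

\begin{lemma}\label{l:parts}
Assume (a)--(c) and define $B$ by (\ref{B}). Let $k$ be even, fix real
polynomials $p_1,\dots,p_k$, and put $C_s=p_s(R)$ for odd $s$ and $C_s=p_s(B)$
for even $s$. Write $U_s=C_1\cdots C_s$ and $V_s=C_{s+1}\cdots C_k$, with
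$V_k=\mathbf{1}$. Then, with probability 1,
\begin{equation}\label{loop}
\sum_{s=1}^k(-1)^s\tr U_s\,\tr V_s\to0,\qquad n\to\infty.
\end{equation}
\end{lemma}

\begin{proof}
Put $W=C_1\cdots C_k$, and let $c$ be a non-random bound for $\prod_s\|C_s\|$,
independent of $n$. Write $x=\|x\|\hat x$ with $\hat x$ a unit vector (the first
basis vector if $x=0$), and let $Q=\mathbf{1}-\hat x\hat x^T$. Fix $n$ and
condition on $(x,b,R)$, so that $\E_O$ below is the Haar average over $O$.

Let $X$ be a real antisymmetric matrix with $Xx=0$. The substitution
$O\to Oe^{tX}$ preserves the Haar measure and leaves $Ox$, hence $D$, unchanged.
Therefore $e^{-tX}Be^{tX}$ has the same law as $B$. As $B$ is bounded, we may
differentiate at $t=0$ and obtain, for every polynomial $F$ in the entries of
$B$,
\begin{equation}\label{parts}
\E_O\{\partial_XF\}=0,\qquad
\partial_XF:=\frac{d}{dt}F(e^{-tX}Be^{tX})\Big|_{t=0}.
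\end{equation}
The operation $\partial_X$ obeys the Leibniz rule and is linear in $X$. We have
$\partial_XC_s=0$ for odd $s$ and $\partial_XC_s=C_sX-XC_s$ for even $s$, so
that
\begin{equation}\label{dW}
\partial_XW=\sum_{s=1}^k(-1)^sU_sXV_s .
\end{equation}

We use the matrices $X^{ij}=Q(E^{ij}-E^{ji})Q$, $1\le i,j\le n$, where $E^{ij}$
are the matrix units. They are antisymmetric and annihilate $x$. For any
matrices $U,V$,
\[
(UX^{ij}V)_{ij}=(UQ)_{ii}(QV)_{jj}-(UQ)_{ij}(QV)_{ij}.
\]
Summing over $i,j$ and using (\ref{dW}), we find
\begin{align}
S&:=n^{-2}\sum_{i,j}\partial_{X^{ij}}W_{ij}\notag\\
&\phantom{:}=\sum_{s=1}^k(-1)^s
\Big(\tr(U_sQ)\tr(QV_s)-n^{-1}\tr(U_sQV_s^TQ)\Big).\label{S}
\end{align}
Since $|\tr(AQ)-\tr A|=n^{-1}|\hat x^TA\hat x|\le\|A\|/n$, the sum in
(\ref{loop}) differs from $S$ by at most $3kc/n$. It remains to show that
$S\to0$ with probability 1.

Apply (\ref{parts}) with $X=X^{ij}$ and $F=W_{ij}S$, and sum over $i,j$. This
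gives
\begin{equation}\label{S2}
n^2\,\E_O\{S^2\}=-\E_O\Big\{\sum_{i,j}W_{ij}\,\partial_{X^{ij}}S\Big\}.
\end{equation}
For each value of $B$, the sum on the right is the value of the linear function
$X\mapsto\partial_XS$ at the matrix $\sum_{i,j}W_{ij}X^{ij}=Q(W-W^T)Q$, whose
norm is at most $2c$. Now (\ref{S}) has $2k$ terms, and each contains every
factor $C_1,\dots,C_k$ exactly once, since $V_s^T=C_k\cdots C_{s+1}$. By the
Leibniz rule, $\partial_X$ replaces in turn each of the $k/2$ factors $C_r$ with
even $r$ by its commutator with $X$, which has norm at most $2\|X\|\,\|C_r\|$.
Hence $|\partial_XS|\le2k^2c\|X\|$, and (\ref{S2}) yields
\begin{equation}\label{bound}
\E_O\{S^2\}\le 4k^2c^2/n^2 .
\end{equation}
This bound does not depend on $(x,b,R)$, so it holds for the full expectation.
Restoring the index $n$, we get $\E\{\sum_nS_n^2\}<\infty$. Thus $S_n\to0$ with
probability 1.
\end{proof}

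The last lemma is the law of large numbers for the components of $y^l$. As in
\cite{CH,Pa22}, it comes from the polar decomposition of a Gaussian vector.

\begin{lemma}\label{l:lln}
For every $n\ge2$ let $y=Ox+b$, where $O$, $b$, $x$ are independent and $O$, $b$
are as in (i), (ii) of Section 2. Assume that $n^{-1}\|x\|^2+\sigma_b^2$
converges with probability 1 to a finite constant $q$. Then, with probability 1,
\begin{equation}\label{lln}
n^{-1}\sum_{j=1}^n\chi(y_j)\to\E\{\chi(\gamma\sqrt q)\}
\end{equation}
simultaneously for all bounded piecewise continuous functions $\chi$.
\end{lemma}

\begin{proof}
Write $x=\|x\|\hat x$ as above. The vector $O\hat x$ is uniform on the unit
sphere and independent of $b$. Adjoin to the probability space an independent
sequence $\gamma_1,\gamma_2,\dots$ of i.i.d.\ standard Gaussian variables, and
put
\[
\Gamma_n=(\gamma_1^2+\dots+\gamma_n^2)^{1/2},\qquad
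a=(q-\sigma_b^2)^{1/2},\qquad z=a\Gamma_nO\hat x+b .
\]
Then $\Gamma_nO\hat x$ is a standard Gaussian vector independent of $b$, so the
components of $z$ are i.i.d.\ with the law of $\gamma\sqrt q$. By the strong law
of large numbers $n^{-1/2}\Gamma_n\to1$. Hence, with probability 1,
\begin{equation}\label{yz}
n^{-1}\sum_j|y_j-z_j|\le n^{-1/2}\|y-z\|
=n^{-1/2}\big|\|x\|-a\Gamma_n\big|\to0 .
\end{equation}

Let $\chi$ be bounded and Lipschitz. The fourth central moment of
$n^{-1}\sum_j\chi(z_j)$ is $O(n^{-2})$. By the Borel--Cantelli lemma,
(\ref{lln}) holds with probability 1 for $z$ in place of $y$, and then for $y$
by (\ref{yz}). Countably many such $\chi$ determine weak convergence, so with
probability 1 the measure $n^{-1}\sum_j\delta_{y_j}$ converges weakly to the law
of $\gamma\sqrt q$. This law has a density because $q>0$. Therefore, on the same
event, (\ref{lln}) holds for every bounded Borel $\chi$ that is continuous
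outside a set of Lebesgue measure zero.
\end{proof}

\begin{remark}
The boundedness of $\varphi$ was used only to take $\chi=\varphi^2$ in
(\ref{lln}). It can be replaced by the Lipschitz condition, which admits
$\varphi(t)=\max(t,0)$. Indeed, (\ref{yz}) then gives
$n^{-1/2}\|\varphi(y)-\varphi(z)\|\to0$, and the fourth moment argument applies
to $n^{-1}\sum_j\varphi^2(z_j)$. The proof also works without change for Haar
weights on the full orthogonal group, and for $\sigma_b=0$ provided that
$q^0,\dots,q^{L-1}$ are positive.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AGZ} G. W. Anderson, A. Guionnet and O. Zeitouni, \emph{An Introduction
to Random Matrices}, Cambridge University Press, 2010.

\bibitem{BES} Z. Bao, L. Erd\H{o}s and K. Schnelli, Convergence rate for
spectral distribution of addition of random matrices, \emph{Adv. Math.}
\textbf{319} (2017), 251--291.

\bibitem{CH} B. Collins and T. Hayase, Asymptotic freeness of layerwise
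Jacobians caused by invariance of multilayer perceptron: the Haar orthogonal
case, \emph{Comm. Math. Phys.} \textbf{397} (2023), 85--109; arXiv:2103.13466.

\bibitem{CS} B. Collins and P. \'Sniady, Integration with respect to the Haar
measure on unitary, orthogonal and symplectic group, \emph{Comm. Math. Phys.}
\textbf{264} (2006), 773--795.

\bibitem{Ha} T. Hayase, Almost sure asymptotic freeness of neural network
Jacobian with orthogonal weights, arXiv:1908.03901.

\bibitem{LS} J. O. Lee and K. Schnelli, Local law and Tracy--Widom limit for
sparse random matrices, \emph{Probab. Theory Related Fields} \textbf{171}
(2018), 543--616.

\bibitem{NS} A. Nica and R. Speicher, \emph{Lectures on the Combinatorics of
Free Probability}, Cambridge University Press, 2006.

\bibitem{Pa20} L. Pastur, On random matrices arising in deep neural networks:
Gaussian case, arXiv:2001.06188.

\bibitem{Pa22} L. Pastur, Eigenvalue distribution of large random matrices
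arising in deep neural networks: orthogonal case, \emph{J. Math. Phys.}
\textbf{63} (2022), 063505; arXiv:2201.04543. Statement numbers refer to the
arXiv version.

\bibitem{PS} L. Pastur and V. Slavin, On random matrices arising in deep neural
networks: general i.i.d.\ case, arXiv:2011.11439.

\bibitem{PV} L. Pastur and V. Vasilchuk, On the law of addition of random
matrices, \emph{Comm. Math. Phys.} \textbf{214} (2000), 249--286.

\bibitem{PSG} J. Pennington, S. S. Schoenholz and S. Ganguli, The emergence of
spectral universality in deep networks, \emph{Proc. AISTATS} 2018;
arXiv:1802.09979.

\bibitem{Va} V. Vasilchuk, On the law of multiplication of random matrices,
\emph{Math. Phys. Anal. Geom.} \textbf{4} (2001), 1--36.

\bibitem{Vo87} D. Voiculescu, Multiplication of certain non-commuting random
variables, \emph{J. Operator Theory} \textbf{18} (1987), 223--235.

\bibitem{Vo91} D. Voiculescu, Limit laws for random matrices and free products,
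\emph{Invent. Math.} \textbf{104} (1991), 201--220.

\bibitem{Ya} G. Yang, Tensor programs III: neural matrix laws, arXiv:2009.10685.

\end{thebibliography}

\end{document}
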